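# The Minimax Cost of Client Selection in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning (DP-FL), clients differ in their data and privacy budgets, and the server can select each client only a limited number of times. Existing selection rules minimize an error bound for one training algorithm, so they do not reveal what a selection strategy must cost or which strategy is best. We answer both questions, up to universal constants, for high-dimensional Lipschitz convex learning under concentrated differential privacy. First, we determine the minimax excess risk as a function of the number of rounds and of every client's sample size, budget, and expected selection count. The lower bound permits arbitrary messages and unlimited local computation. Second, we give a fixed selection strategy that is optimal among all adaptive ones. When there are enough selections to reach every client, this strategy ignores the privacy budgets. When selections are scarce, it can be necessary to select the stricter clients more often.

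## I. Introduction

In DP-FL, clients train a shared model through a server that they do not trust. Each client randomizes its messages according to its own privacy budget. Participation is expensive, so the server must also decide how often to select each client.

Xu, Zhang, and Huang [1] studied this decision under heterogeneous budgets. They bounded the error of private federated averaging by a selection bias and a privacy noise term, and chose the selection probabilities that minimize the bound. In their algorithm, one probability determines both how much a client counts and how often it is contacted. A general protocol can separate these two choices.

Consider a hospital that will join a study ten times. Without privacy, one visit suffices, because the hospital can upload its records. With privacy, it may still upload a synthetic dataset, a local model, or any other private summary. Whether the other nine visits are needed cannot be decided by analyzing one algorithm or by counting gradient queries. This leads to two questions:

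- **What is the smallest error that any private protocol can achieve when client $k$ is selected $T_k$ times?**
- **Which strategy makes the best use of a given total number of selections?**

**The contributions are as follows.**

- **The minimax risk of every selection profile.** Let client $k$ have weight $u_k$ in the objective, $n_k$ records, and concentrated-privacy budget $\rho_k$. With $R$ rounds and large dimension $D$, the minimax excess risk is, up to constants,
$$
\frac1R+\min_{0\le a\le u}\left\{\|u-a\|_1+\sqrt{\sum_k a_k^2\left[\frac{1/n_k+D/(n_k^2\rho_k)}{\min\{1,T_k\}}+\frac1{T_k(1+T_k)}\right]}\right\}.
$$
- **A lower bound for unrestricted protocols.** Privacy alone forces repeated selection. We hide a chain of convex constraints among many decoys, and show that each private exchange advances along it by only a constant number of links.
- **A matching algorithm.** It exchanges $O(D)$ numbers per selection and loses no logarithmic factor.
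- **The optimal strategy.** With at least as many selections as clients, a mixture of uniform selection and selection proportional to $u_k^{2/3}$ is optimal. With fewer selections, rules that never favor strict clients can lose a polynomial factor.

Section II reviews related work and Section III gives the model and algorithm. Sections IV and V answer the two questions. Section VI gives an example and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

Table I compares the closest results.

**Table I. Comparison of related works.**

| Ref. | Setting | Lower bound |
|---|---|---|
| [1] | Unequal budgets and selection probabilities | None |
| [2], [3] | Private convex learning, uniform selection | Statistical error |
| [4], [5], [6] | Private estimation, unequal budgets or sizes | Statistical error |
| [8], [9] | Non-private convex optimization | Rounds or queries, restricted algorithms |
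| This paper | Unequal budgets, sizes, and selection counts | All these parameters, all protocols |

### A. Differentially Private Federated Learning

Lowy and Razaviyayn [2] found the optimal risk, up to logarithms, for identical clients. Gao et al. [3] attained this risk $\alpha$ with heterogeneous data, in $\tilde O(1/\alpha)$ rounds for nonsmooth losses and $\tilde O(\sqrt{\beta/\alpha})$ rounds for $\beta$-smooth losses. They left open a lower bound on rounds for private protocols. Unequal budgets or sample sizes are treated for estimation in [4], [5], [6], and Salgia et al. [7] study the number of transmitted bits. These works do not determine the cost of a client's selection count.

### B. Client Selection and Distributed Optimization

Arjevani and Shamir [8] proved a $1/R$ lower bound for a structured class of distributed algorithms. Woodworth and Srebro [9] proved tight bounds for equally weighted finite sums with proximal oracles. Our split chains come from these works, but their instances are easy for a client that may describe its function. To remove the restriction on algorithms, we combine the chains with pointer chasing [10], fingerprinting [11], [12], and maxima over nearly orthogonal vectors [13]. The statistical part of our lower bound uses standard score arguments, as in [4], [14].

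Our algorithm combines stochastic primal-dual updates [15], the SAGA estimator [16], optimistic online learning [17], and localization [18], which [3] also uses. Its query update is a dual analogue of Katyusha momentum [19].

## III. System Model

### A. Threat Model

A client trusts neither the server nor the other clients. For every adaptive sequence of queries, its sequence of replies must be private with respect to replacing one of its records. This is the inter-silo record-level model of [2].

### B. Preliminaries

*1) Differential privacy.* Let $\Lambda,\Lambda'$ be the output laws of a mechanism on any two neighboring datasets. The mechanism is $(\epsilon,\delta)$-DP if $\Lambda(E)\le e^\epsilon\Lambda'(E)+\delta$ for all events $E$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\Lambda\|\Lambda')\le\alpha\rho$ for all $\alpha>1$. We use three facts from [20]:

- Adding $\mathcal N(0,\varsigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\varsigma^2)$-zCDP.
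- The parameters $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

*2) Federated learning.* We identify a record with its loss, a convex $1$-Lipschitz function $f:\mathbb R^D\to\mathbb R$. Client $k\in[N]$ holds $n_k$ independent records from an arbitrary unknown distribution $P_k$. Given weights $u_k>0$ that sum to one, the objective is
$$F(w)=\sum_k u_kF_k(w),\qquad F_k(w)=\mathbb E_{f\sim P_k}f(w).$$
The domain $\mathcal W$ is the Euclidean unit ball. The *risk* of an output $\hat w\in\mathcal W$ is $\mathbb EF(\hat w)-\min_{\mathcal W}F$.

*3) Protocols.* A protocol has at most $R$ rounds. In each round the server uses its random seed and all earlier replies to select a set of clients and query them. A reply is any function of the client's records, private coins, and received queries. The *transcript* $\Pi$ consists of the seed and all replies, and it determines $\hat w$. Let $N_k$ be the number of rounds in which client $k$ is selected.

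### C. A Protocol with Separate Weights and Selection Counts

The inputs are selection counts $T_k\in(0,R]$, aggregation weights $0\le a_k\le u_k$, and a scale $S>0$. Put $p_k=T_k/R$.

*1) Queries.* A query is a pair $Q=(\alpha,\xi)\in(0,\infty)\times\mathbb R^D$. For a record $f$ with convex conjugate $f^*$, define
$$U_{f,Q}(y)=\alpha f^*(y)-\langle\xi,y\rangle+\tfrac12\|y\|^2,\qquad y_f(Q)=\arg\min_y U_{f,Q}(y).$$
Then $y_f(Q)=\xi-\alpha\operatorname{prox}_{f/\alpha}(\xi/\alpha)$ and $\|y_f(Q)\|\le1$. For initialization, set $U_{f,0}(y)=\|y\|^2/2$ and $y_f(0)=0$.

*2) Noise computation.* At its $j$th selection, client $k$ averages $y_f(Q)$ over its current batch of $b_k$ records. It adds Gaussian noise with per-coordinate variance
$$\frac{2(T_k+j)(T_k+j+1)}{b_k^2\rho_k(T_k+1)}.\tag{1}$$

*3) Workflow.*

**Algorithm 1.** Set $w_0=0$ and $I=\lfloor\frac12\log_2R\rfloor$. In phase $i=1,\dots,I$, client $k$ uses a fresh batch $\mathcal B_{k,i}$ of $b_k=\lceil n_k/2^{i+1}\rceil$ records. The server sets
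$$L=\lfloor R/2^i\rfloor,\quad\lambda_i=16^iS,\quad\tau=\frac{16}{\lambda_iL},\quad\mu=3\tau,\quad\nu_k=\frac{18\tau a_k}{p_k}\mathbf 1\{Lp_k\ge1\},$$
and initializes $g_0$, $Q_k$, $\hat Q_k$, and $\bar y_k$ to zero. For $t=1,\dots,L$:

1. Let $x_t$ be the projection onto $\mathcal W$ of $w_{i-1}-\big(g_{t-1}+\sum_{j<t}g_j\big)/(t\lambda_i+1/\tau)$.
2. For every $k$, set $\hat Q_k\leftarrow\big(\mu\hat Q_k+\nu_kQ_k+(1,x_t)\big)/(\mu+\nu_k)$.
3. Select each client $k$ independently with probability $p_k$. Send it $\hat Q_k$ and receive its reply $\tilde y_k$.
4. Set $g_t=\sum_ka_k\bar y_k+\sum_{k\text{ selected}}(a_k/p_k)(\tilde y_k-\bar y_k)$.
5. For each selected $k$, set $Q_k\leftarrow\hat Q_k$ and $\bar y_k\leftarrow\tilde y_k$.

The phase returns $w_i=\frac1L\sum_tx_t$. The final output is $w_I$.

## IV. Minimax Analysis of Client Selection

### A. Notations

The letters $c,C$ denote positive universal constants, and $n=\sum_kn_k$. Under $(\epsilon_k,\delta_k)$-DP, we write $\rho_k=\min\{\epsilon_k,\epsilon_k^2\}$. Define
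$$V_k=\frac1{n_k}+\frac D{n_k^2\rho_k},\qquad s_k(T_k)=\frac{V_k}{\min\{1,T_k\}}+\frac1{T_k(1+T_k)}.$$
For $s\in[0,\infty]^N$, let
$$\Phi(s)=\min_{0\le a\le u}\Big\{\|u-a\|_1+\sqrt{\textstyle\sum_ka_k^2s_k}\Big\}=\max\Big\{\textstyle\sum_ku_kh_k:\ h\in[0,1]^N,\ \sum_kh_k^2/s_k\le1\Big\}.\tag{2}$$
The equality holds because the support function of the intersection of a cube and an ellipsoid is the infimal convolution of their support functions. By convention, $s_k=0$ forces $h_k=0$ and $s_k=\infty$ forces $a_k=0$.

The function $\Phi$ is monotone, and for $\lambda\ge1$,
$$\Phi(s+s')\le\Phi(s)+\Phi(s'),\qquad\Phi(\lambda s)\le\sqrt\lambda\,\Phi(s).\tag{3}$$
For the first inequality, take the coordinatewise minimum of the two minimizers. The rate displayed in the Introduction is
$$\mathcal E(T)=1/R+\Phi(s(T)).$$

### B. Assumptions

**Assumption 1 (Enough records).** $n_k\ge\log_2R$ for all $k$.

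**Assumption 2 (No dominant client).** $u_k\le1/2$ for all $k$.

**Assumption 3 (High dimension at error level $\mathcal E$).** Let $\bar\epsilon$ be $\max_k\rho_k$ under zCDP and $\max_k\epsilon_k$ under approximate DP. Then
$$D\ge C_0\,\mathcal E^{-3}(\bar\epsilon+\log n).$$
Under approximate DP, also $\sum_kn_k\delta_k\le c_0\mathcal E$ and $\delta_k\le\rho_k/D$. Here $c_0,C_0$ are suitable universal constants.

**Remark 1.** Put $B=\sum_kn_k^2\rho_k$. A constant vector $h$ in (2) gives $\mathcal E(T)\ge\min\{1,\sqrt{D/B}\}$, so small risk requires $D\ll B$. For bounded budgets, the dimension condition holds for every $T$ and $R$ once $D$ exceeds $1+B^{3/5}$ by a logarithmic factor.

### C. Main Results

**Theorem 1 (Achievability).** Suppose that Assumption 1 holds, and let $T\in(0,R]^N$. Run Algorithm 1 with the minimizer $a$ in (2) for $s=s(T)$ and with $S=1/R+\sqrt{\sum_ka_k^2s_k}$. Then client $k$ is $\rho_k$-zCDP, $\mathbb EN_k\le T_k$, and the risk is at most $C\mathcal E(T)$.

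**Theorem 2 (Converse).** Let $T\in(0,R]^N$. Suppose that Assumption 2 holds and that Assumption 3 holds at level $\mathcal E(T)$. Consider any protocol that is $\rho_k$-zCDP for every client $k$, or $(\epsilon_k,\delta_k)$-DP for every client $k$. If $\mathbb EN_k\le T_k$ for all $k$ on every instance, then its risk on some instance is at least $c\mathcal E(T)$.

The proofs are in Appendices A and B. Together they determine the zCDP minimax risk up to constants. For approximate DP, run Algorithm 1 with zCDP budgets $\epsilon_k^2/(4\epsilon_k+4\log(1/\delta_k))$. By (3), the bounds then match within a factor $C\max_k\sqrt{\log(e/\delta_k)}$.

### D. Insights and Corollaries

The effective variance $s_k$ has three regimes. When $T_k<1$, the client may never be reached, and $s_k\asymp(1+V_k)/T_k$. When $1\le T_k\le V_k^{-1/2}$, interaction is the bottleneck, and $s_k\asymp1/T_k^2$. Beyond $\max\{1,V_k^{-1/2}\}$ selections, $s_k\asymp V_k$, and further selections improve only constants.

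The middle regime is caused by privacy, since a non-private client can upload its data at once. Yet its cost does not depend on the budget, which enters only through the dimension condition.

The same construction bounds the number of rounds for smooth losses.

**Corollary 1.** Suppose that Assumption 2 holds, $\sum_kn_k\delta_k\le1/(96R)$, and $D\ge CR^3(\bar\epsilon+\log(nR))$. Every $R$-round $(\epsilon_k,\delta_k)$-DP protocol has risk at least $c\min\{1/R,\beta/R^2\}$ on some instance with convex, $1$-Lipschitz, $\beta$-smooth losses.

The proof is in Appendix D. This answers the question of [3] in high dimension, where it shows that their round complexities are optimal up to logarithms.

## V. Optimal Client Selection Strategy

### A. Derivation of the Selection Problem

Now constrain only the total: $\mathbb E\sum_kN_k\le M$ for an integer $M\ge1$. The server may allocate selections adaptively, for example according to privately reported losses. Theorem 2 does not cover this case directly, because the allocation may depend on the instance.

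Selections serve two purposes. The first is to reach a client at all. If $q_k$ is the probability of doing so, we obtain the following problem.

> **Problem 1.** Minimize $\|u-a\|_1^2+\sum_ka_k^2V_k/q_k$ subject to $0\le a\le u$, $q\in[0,1]^N$, and $\sum_kq_k\le M$.

It is convex because $a^2/q$ is jointly convex. Let $Z^2$ be its value and $q^*$ an optimal $q$. For fixed $a$, the optimal $q_k$ is proportional to $a_k\sqrt{V_k}$ and capped at one, which is Neyman's allocation [21].

The second purpose is interaction. Order the clients so that $u_1\ge\dots\ge u_N$, and define
$$X=\frac1M\Big(\sum_{k\le M}u_k^{2/3}\Big)^{3/2},\qquad Y=\frac1{\sqrt M}\sum_{k>M}u_k,\qquad
T_k'=\begin{cases}Mu_k^{2/3}\big/\sum_{l\le M}u_l^{2/3},&k\le M,\\[2pt] Mu_k\big/\sum_{l>M}u_l,&k>M.\end{cases}$$

### B. Characterization of the Optimal Strategy

**Theorem 3.** Let $\mathcal E^*=1/R+X+Y+Z$. Suppose that Assumptions 1 and 2 hold and that Assumption 3 holds at level $\mathcal E^*$. Among all $R$-round $\rho_k$-zCDP protocols with $\mathbb E\sum_kN_k\le M$ on every instance, the minimax risk lies between $c\mathcal E^*$ and $C\mathcal E^*$. Algorithm 1 attains it with
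$$T_k=\min\{R,(q_k^*+T_k')/3\}.\tag{4}$$

The proof is in Appendix C. If $M\ge N$, we may take $q^*=\mathbf 1$, which gives the next statement.

**Corollary 2.** Under the assumptions of Theorem 3, if $M\ge N$, the counts
$$T_k=\min\Big\{R,\ \frac13+\frac M3\cdot\frac{u_k^{2/3}}{\sum_lu_l^{2/3}}\Big\}$$
are optimal up to constants. They do not depend on the privacy budgets.

**Remark 2.** If $u_k=1/N$, $V_k=V\le1$, and $M\ge N$, then $\mathcal E^*\asymp\sqrt{V/N}+1/R+\sqrt N/M$. The best statistical error thus takes order $\sqrt{N/V}$ rounds but only order $1/\sqrt V$ selections per client. Every full-participation protocol spends a factor of order $\sqrt N$ more selections than necessary.

## VI. A Worked Example

Let $\ell\ge2$ be an integer, $N=\ell^4$, and $M=R=\ell^3$. Give all clients equal weights and equal sample sizes satisfying Assumption 1. Let $D/(n_k^2\rho_k)$ equal $\ell^2$ for $\ell^3$ *strict* clients and $1$ for the others.

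Take $T_k=1/2$ for strict clients and $T_k=1/(2\ell)$ otherwise. Then $\sum_kT_k\le M$ and $\sum_ku_k^2s_k\le10/M$. Theorem 1 gives risk $O(M^{-1/2})$.

Suppose instead that the strict clients receive at most their proportional share, $\ell^2$, of the expected selections. Apply Lemma 2(a) of Appendix B with $h_k$ a small constant on strict clients and zero elsewhere. It gives risk $\Omega(M^{-1/3})$ for every training algorithm and in every dimension.

The selection program of [1] is subject to this bound. For clients of equal size, moving the larger of two probabilities to the less noisy client decreases its objective. Its solution therefore never favors strict clients, and here it loses a factor of order $M^{1/6}$.

## VII. Conclusions

We determined the minimax cost of client selection, and an optimal strategy, for high-dimensional Lipschitz convex DP-FL with heterogeneous data and budgets. Aggregation weights and selection counts solve different problems and should be chosen separately. Sharp selection costs in low dimension, and for smooth or non-convex losses, are not settled here.

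## Appendix

### A. Proof of Theorem 1

#### 1) Key lemma

**Lemma 1.** Let $w_i^*$ minimize
$$\sum_k\frac{a_k}{b_k}\sum_{f\in\mathcal B_{k,i}}f(w)+\frac{\lambda_i}2\|w-w_{i-1}\|^2$$
over $\mathcal W$. Then
$$\mathbb E\|w_i-w_i^*\|^2\le\tfrac1{16}\mathbb E\|w_{i-1}-w_i^*\|^2+C8^iS^2/\lambda_i^2.$$

#### 2) Complete proof of Theorem 1

The phases use at most $R$ rounds, so $\mathbb EN_k\le T_k$. They use at most $n_k/2+I\le n_k$ records of client $k$.

A batch average has sensitivity $2/b_k$. By (1), the $j$th reply has zCDP cost
$$\rho_k(T_k+1)\Big(\frac1{T_k+j}-\frac1{T_k+j+1}\Big).$$
These costs sum to $\rho_k$, which proves privacy for arbitrary queries.

Put $F_a=\sum_ka_kF_k$, and let $w_0^*$ minimize $F$ on $\mathcal W$. By strong convexity, replacing one record of $\mathcal B_{k,i}$ moves $w_i^*$ by at most $2a_k/(b_k\lambda_i)$. Exchanging that record $f$ with an independent copy gives $\mathbb E[F_k(w_i^*)-f(w_i^*)]\le2a_k/(b_k\lambda_i)$.

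The phase-$i$ batches are independent of $(w_{i-1},w_{i-1}^*)$. Comparing the phase objective at $w_i^*$ and $w_{i-1}^*$ therefore gives
$$\mathbb E\Big[F_a(w_i^*)+\frac{\lambda_i}2\|w_i^*-w_{i-1}\|^2\Big]\le\Psi_{i-1}+\sum_k\frac{2a_k^2}{b_k\lambda_i},$$
where $\Psi_i=\mathbb E[F_a(w_i^*)+\frac{\lambda_{i+1}}2\|w_i^*-w_i\|^2]$. Since $s_k\ge1/n_k$, the last sum is at most $2^{i+2}S^2/\lambda_i$. Lemma 1 and $\lambda_{i+1}=16\lambda_i$ now yield
$$\Psi_i\le\Psi_{i-1}+C8^iS^2/\lambda_i=\Psi_{i-1}+C2^{-i}S.$$

We have $\Psi_0\le F_a(w_0^*)+8S$ and $\lambda_{I+1}\ge R^2S\ge1/S$. As $F_a$ is $1$-Lipschitz,
$$\mathbb EF_a(w_I)\le\Psi_I+\frac1{2\lambda_{I+1}}\le F_a(w_0^*)+CS.$$
Finally, $F-F_a$ is $\|u-a\|_1$-Lipschitz. The risk is at most $CS+2\|u-a\|_1\le C\mathcal E(T)$. ∎

#### 3) Proof of Lemma 1

Write $\lambda=\lambda_i$, $x_0=w_{i-1}$, and $x^*=w_i^*$. Let $r(x)=\frac\lambda2\|x-x_0\|^2$ on $\mathcal W$ and $r=\infty$ elsewhere. By optimality, there are $y_f^*\in\partial f(x^*)$ such that $g^*=\sum_k(a_k/b_k)\sum_fy_f^*$ satisfies $-g^*\in\partial r(x^*)$. A superscript $t$ denotes a value at the end of round $t$.

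*Clients.* Fix a record $f$ of client $k$. Put $\hat y^t=y_f(\hat Q_k^t)$, $y^t=y_f(Q_k^t)$, and $\Gamma(Q)=U_{f,Q}(y_f^*)-\min U_{f,Q}\ge0$. Step 2 of the algorithm gives
$$(\mu+\nu_k)U_{f,\hat Q_k^t}(y)=\mu U_{f,\hat Q_k^{t-1}}(y)+\nu_kU_{f,Q_k^{t-1}}(y)+f^*(y)-\langle x_t,y\rangle.$$
Subtract this identity at $\hat y^t$ from the identity at $y_f^*$. Each $U$ is $1$-strongly convex and $x^*\in\partial f^*(y_f^*)$, so
$$\begin{aligned}\frac\mu2\|\hat y^t-\hat y^{t-1}\|^2+\frac{\nu_k}2\|\hat y^t-y^{t-1}\|^2\le{}&\mu[\Gamma(\hat Q_k^{t-1})-\Gamma(\hat Q_k^t)]+\nu_k[\Gamma(Q_k^{t-1})-\Gamma(\hat Q_k^t)]\\&+\langle x_t-x^*,\hat y^t-y_f^*\rangle.\end{aligned}$$
The query $Q_k^t$ equals $\hat Q_k^t$ with probability $p_k$ and $Q_k^{t-1}$ otherwise. Hence the second bracket has the same expectation as $[\Gamma(Q_k^{t-1})-\Gamma(Q_k^t)]/p_k$. Both brackets then telescope, and $\Gamma(0)\le1/2$.

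Let $\hat Y_k^t,Y_k^t$ be the batch averages of $\hat y^t,y^t$, and set
$$\bar g_t=\sum_ka_k\hat Y_k^t,\qquad A_k=\sum_t\mathbb E\|\hat Y_k^t-\hat Y_k^{t-1}\|^2,\qquad B_k=\sum_t\mathbb E\|\hat Y_k^t-Y_k^{t-1}\|^2.$$
Jensen's inequality and $\sum_ka_k\le1$ give
$$\sum_k\frac{a_k}2(\mu A_k+\nu_kB_k)\le\frac\mu2+\sum_k\frac{a_k\nu_k}{2p_k}+\sum_t\mathbb E\langle x_t-x^*,\bar g_t-g^*\rangle.\tag{5}$$

*Server.* Let $H_t(x)=\sum_{j\le t}\langle g_j,x\rangle+tr(x)+\|x-x_0\|^2/(2\tau)$. Step 1 says that $g_t-g_{t-1}\in\partial H_t(x_t)$. By strong convexity,
$$\langle g_t,x_t\rangle+r(x_t)=H_t(x_t)-H_{t-1}(x_t)\le\min H_t-\min H_{t-1}+\tfrac\tau2\|g_t-g_{t-1}\|^2.$$
Sum over $t$, using $\min H_0=0$ and $\min H_L\le H_L(x^*)$. Given the data and the past, $g_t$ has mean $\bar g_t$. Also $r(x_t)-r(x^*)\ge-\langle g^*,x_t-x^*\rangle+\frac\lambda2\|x_t-x^*\|^2$. Hence
$$\sum_t\mathbb E\Big[\langle x_t-x^*,\bar g_t-g^*\rangle+\frac\lambda2\|x_t-x^*\|^2\Big]\le\frac{\mathbb E\|x^*-x_0\|^2}{2\tau}+\frac\tau2\sum_t\mathbb E\|g_t-g_{t-1}\|^2.\tag{6}$$

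*Variance.* Consider the noise stored in $\bar y_k$ and the noise that client $k$ would add if selected in round $t$. Both have index $j\le N_k+1$ in (1). The binomial variable $N_k$ has mean and variance at most $T_k$. So each noise vector has second moment at most
$$\sigma_k^2=\frac{10D(T_k+1)}{b_k^2\rho_k}.$$
Independent selection gives
$$\sum_t\mathbb E\|g_t-\bar g_t\|^2\le3\sum_k\frac{a_k^2}{p_k}(B_k+2L\sigma_k^2).$$
Write $g_t-g_{t-1}=(g_t-\bar g_t)+(\bar g_t-\bar g_{t-1})+(\bar g_{t-1}-g_{t-1})$. The last term of (6) is then at most
$$\frac{3\tau}2\sum_ka_kA_k+9\tau\sum_k\frac{a_k^2}{p_k}(B_k+2L\sigma_k^2).$$

Add (5) and (6), and put $t_k=Lp_k$. The terms $A_k$ cancel, as do the terms $B_k$ with $t_k\ge1$. For $t_k<1$, use $B_k\le4L$. We obtain
$$\frac{\lambda L}2\mathbb E\|w_i-x^*\|^2\le\frac{\mathbb E\|x^*-x_0\|^2}{2\tau}+C\tau L^2\Big[\frac1{L^2}+\sum_ka_k^2\Big(\frac1{t_k(1+t_k)}+\frac{\sigma_k^2}{t_k}\Big)\Big].$$
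Each of $L/R$, $t_k/T_k$, and $b_k/n_k$ is at least $2^{-i-1}$. The bracket is therefore at most $C8^iS^2$. Substituting $\tau=16/(\lambda L)$ proves the lemma. ∎

### B. Proof of Theorem 2

#### 1) Key lemmas

Lemma 2 gives the cost of noise and of clients that are never reached. Lemmas 3–5 give the cost of limited interaction.

**Lemma 2.** Let $h\in[0,1]^N$ and $H=\sum_ku_kh_k$. Under approximate DP, assume $\delta_k\le\rho_k/D$. There are two priors on instances, not depending on the protocol, under which every private protocol has average risk at least
$$\text{(a)}\quad H\Big(\tfrac14-C\sqrt{\textstyle\sum_kq_kh_k^2/V_k}\Big),\qquad\text{(b)}\quad H\Big(\tfrac14-\tfrac16\sqrt{\textstyle\sum_kq_kh_k^2}\Big)-\sqrt{\textstyle\sum_{k:h_k>0}q_ku_k^2},$$
respectively. Here $q_k=\Pr(N_k\ge1)$ under the prior in question.

A *masked table* with parameters $K,\gamma$ consists of a uniformly random function $\varphi:[K]\to[K]$ and independent biases $\theta_1,\dots,\theta_K$. Each bias equals $1$ with probability $1-\gamma$, and otherwise has the arcsine density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$. A *row* reveals each entry $\varphi(v)$ independently with probability $\theta_v$.

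For a $[K]$-valued variable $\xi$, let $d(\xi\mid W)$ be the expected total variation distance between its conditional law given $W$ and the uniform law.

**Lemma 3.** Suppose $\Pi$ is computed from at most $n$ independently drawn rows of a masked table and is $(\epsilon,\delta_i)$-DP in row $i$. Then
$$\frac1K\sum_vd(\varphi(v)\mid\Pi)\le2\sum_i\delta_i+\frac{4n}\gamma\sqrt{e^\epsilon/K}.$$

In the next two lemmas, protocols are $(\epsilon,\delta_k)$-DP for client $k$, and $\bar\delta=\sum_kn_k\delta_k$.

**Lemma 4.** Let $\emptyset\ne A\subsetneq[N]$, $r>0$, and let $t\ge1$ be an integer with $\bar\delta\le1/(96t)$. There is a random instance in dimension $D_t\le Ct^3(\epsilon+\log(nt))$ with the following properties.

- Clients in $A$ share a distribution $P_A$, and the others share $P_B$.
- All losses are nonnegative and vanish at a common point of norm $r$.
- For any private protocol with output $\hat w\in\mathbb R^{D_t}$, let $E$ be the event that clients of $A$ are selected in at most $t$ rounds. With probability at least $\Pr(E)-1/4$,
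$$f(\hat w)+f'(\hat w)\ge\frac r{16t}\quad\text{for all }f\in\operatorname{supp}P_A,\ f'\in\operatorname{supp}P_B.$$

**Lemma 5.** Suppose that Assumption 2 holds. For $k\in J\subseteq[N]$, let $r_k>0$ and let $t_k\ge1$ be integers with $\bar\delta\le1/(96t_k)$. Suppose $\sum_Jr_k^2\le1$ and $\sum_JD_{t_k}\le D$. There is a prior under which every private protocol has average risk at least
$$\frac1{64}\sum_{k\in J}\frac{u_kr_k}{t_k}\Big(\Pr(N_k\le t_k)-\frac14\Big)_+.$$

#### 2) Complete proof of Theorem 2

Write $\mathcal E=\mathcal E(T)$. Taking $h_k=n^{-1/2}$ in (2) shows that $\mathcal E\ge n^{-1/2}$. For Lemmas 4 and 5, convert a zCDP protocol to approximate DP with $\delta_k=c_0n^{-3/2}/2$. This gives $\bar\delta\le c_0\mathcal E$ and $\epsilon\le2\bar\epsilon+\log(1/\delta_k)$.

We will use Lemma 4 with $t\le C/\mathcal E$ and Lemma 5 with $t_k\le C\sqrt{u_k}/\mathcal E$. These integers are at most $C\sqrt n$, and $\sum_ku_k^{3/2}\le1$. Assumption 3 thus supplies the hypotheses on $\bar\delta$ and $D$, if $c_0$ is small and then $C_0$ is large.

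Define
$$\Phi_1=\Phi\Big(\Big(\tfrac{V_k}{\min\{1,T_k\}}\Big)_k\Big),\qquad\Phi_2=\Phi\Big(\Big(\tfrac{\mathbf 1\{T_k<1\}}{T_k}\Big)_k\Big),\qquad G^2=\sum_k\frac{u_k^2}{(1+T_k)^2}.$$
Since $\frac1{T(1+T)}\le\frac{\mathbf 1\{T<1\}}T+\frac2{(1+T)^2}$, inequality (3) gives $\mathcal E\le1/R+\Phi_1+\Phi_2+\sqrt2G$. So one of four cases holds.

*Case 1: $G\ge\mathcal E/200$.* Let $J=\{k:(1+T_k)^2\le2u_k/G^2\}$. Clients outside $J$ contribute at most $G^2/2$ to the sum defining $G^2$. For $k\in J$, take $t_k=\lceil4(1+T_k)\rceil\le8\sqrt{u_k}/G$, and take $r_k\propto u_k/t_k$ with $\sum_Jr_k^2=1$. Markov's inequality gives $\Pr(N_k\le t_k)\ge3/4$. By Lemma 5, the risk is at least $\frac1{128}(\sum_Ju_k^2/t_k^2)^{1/2}\ge cG$.

*Case 2: $1/R\ge\mathcal E/4$.* By Assumption 2, some set $A$ has total weight in $[1/4,3/4]$. Lemma 4 with $t=R$ and $r=1$ gives risk at least $c/R$.

*Case 3: $\Phi_1\ge\mathcal E/4$.* Multiply the maximizer for $\Phi_1$ in (2) by a small constant. Since $q_k\le\min\{1,T_k\}$, Lemma 2(a) gives risk at least $c\Phi_1$.

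*Case 4: $\Phi_2\ge\mathcal E/4$ and $G<\mathcal E/200$.* The maximizer for $\Phi_2$ is supported on $\{k:T_k<1\}$ and satisfies $\sum_kq_kh_k^2\le1$. Lemma 2(b) gives risk at least $\Phi_2/12-2G\ge\mathcal E/100$. ∎

#### 3) Three elementary facts

**(F1)** Suppose several inputs are independent given $W$, and $W'$ is a function of $W$ and one input. Then the inputs are independent given $(W,W')$. By induction, independent parties' inputs, including their coins, remain independent given a transcript.

**(F2)** Once the seed and the other clients' inputs are fixed, the rest of the system is a deterministic strategy for querying client $k$. Whether $k$ is ever selected is then determined, and the transcript is a function of its replies. In particular, the transcript inherits the privacy guarantee of client $k$.

**(F3)** Suppose laws $\Lambda_z$ satisfy the $(\epsilon,\delta)$-DP inequalities pairwise, and let $\Lambda_0$ be one of them. Define $\phi_z$ by $\phi_z\Lambda_0=\Lambda_z\wedge e^\epsilon\Lambda_0$. Then $\Lambda_z=\phi_z\Lambda_0+\chi_z$, where $0\le\phi_z\le e^\epsilon$ and $\chi_z$ is a nonnegative measure of mass $|\chi_z|\le\delta$. Moreover, $\int(e^{-\epsilon}-\phi_z)_+\,d\Lambda_0\le\delta$.

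#### 4) Proof of Lemma 2

Draw $\theta$ uniformly from $[-\frac12,\frac12]^D$. Client $k$ uses losses $-\langle w,z\rangle/\sqrt D$, where $z\in\{\pm1\}^D$ has independent coordinates and mean $h_k\theta$. In (a), its records are independent draws. In (b), $P_k$ is a point mass at a single draw if $h_k>0$, and at the zero loss otherwise.

Let $\zeta_k$ be the sum of $z-h_k\theta$ over the independent draws of client $k$. Put $I_k=\mathbb E\|\mathbb E[\zeta_k\mid\Pi,\theta]\|^2$.

The score of the data with respect to $\theta$ is $\Sigma=\sum_kh_kA_k\zeta_k$, where $A_k$ is diagonal with entries $(1-h_k^2\theta_j^2)^{-1}\le4/3$. Given $\theta$, the $\zeta_k$ are independent and centered, and by (F1) they stay independent given $\Pi$. All cross terms between their conditional means therefore vanish in expectation. Integration by parts in $\theta_j$ gives
$$\mathbb E\langle\hat w,\theta\rangle=\mathbb E\sum_j\tfrac12\big(\tfrac14-\theta_j^2\big)\hat w_j\Sigma_j\le\tfrac18\mathbb E\big\|\mathbb E[\Sigma\mid\Pi,\theta]\big\|\le\tfrac16\sqrt{\textstyle\sum_kh_k^2I_k}.$$
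Also $\mathbb E\|\theta\|\ge\sqrt D/4$. Comparing $\hat w$ with $\theta/\|\theta\|$, the average risk in (a) is at least
$$H\Big(\tfrac14-\tfrac16\sqrt{\textstyle\sum_kh_k^2I_k/D}\Big).\tag{7}$$

In (b), $F$ has the additional term $-\langle w,\sum_ku_k\zeta_k\rangle/\sqrt D$. It has mean zero at $\theta/\|\theta\|$. At $\hat w$, the same orthogonality shows that it lowers (7) by at most $(\sum_ku_k^2I_k/D)^{1/2}$. By (F2), $I_k\le q_kD$, and $I_k=0$ if $h_k=0$. This proves (b).

For (a), it suffices to show that
$$I_k\le q_k\min\{n_kD,\ Cn_k^2\rho_k\},$$
since the right side is at most $Cq_kD/V_k$. Condition on $\theta$, the seed, and the other clients' inputs. This can only increase $I_k$, and by (F2) it produces the factor $q_k$. The bound $n_kD$ is the variance bound for $\zeta_k$. By the triangle inequality in $L^2$, the other bound follows if each record $z$ satisfies
$$\mathbb E\|\mathbb E[z-h_k\theta\mid\Pi]\|^2\le C\rho_k.\tag{8}$$

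The vector $z$ is $1$-sub-Gaussian. The Donsker–Varadhan inequality therefore bounds the squared shift of its mean, under any posterior, by twice the KL divergence from the prior. So the left side of (8) is at most twice the mutual information between $z$ and $\Pi$. This is at most $2\max_z\mathrm{KL}(\Lambda_z\|\Lambda_0)$, where $\Lambda_z$ is the law of $\Pi$ given $z$. Under zCDP, convexity of KL bounds it by $2\rho_k$.

Under approximate DP, replace $\Lambda_z$ by $(\phi_z+|\chi_z|)\Lambda_0$ from (F3). This changes the joint law by at most $\delta_k$ in total variation. The left side of (8) equals
$$\sup_{\|\psi\|\le2\sqrt D}\mathbb E\big[2\langle z-h_k\theta,\psi(\Pi)\rangle-\|\psi(\Pi)\|^2\big],$$
so it changes by at most $C\delta_kD\le C\rho_k$. The new laws have KL divergence from $\Lambda_0$ at most $\log(e^{\epsilon_k}+\delta_k)$. If $\epsilon_k\le1$, the divergence is also at most $\int(\phi_z-1)^2d\Lambda_0\le C(\epsilon_k^2+\delta_k)$. This proves (8). ∎

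#### 5) Proof of Lemma 3

Fix $\varphi$ and $\theta$. Let $\Delta_{iv}(\theta)$ be the total variation distance between the laws of $\Pi$ when entry $v$ of row $i$ is forced to be revealed and forced to be hidden.

Apply (F3) to the laws of $\Pi$ given the mask $z\in\{0,1\}^K$ of row $i$. With $\partial_v\phi=\mathbb E[\phi_z\mid z_v=1]-\mathbb E[\phi_z\mid z_v=0]$, we get
$$\Delta_{iv}\le\delta_i+\tfrac12\int|\partial_v\phi|\,d\Lambda_0.$$
The mask bits are independent, so Bessel's inequality gives, pointwise,
$$\sum_v\theta_v(1-\theta_v)(\partial_v\phi)^2\le\mathbb E_z\phi_z^2\le e^\epsilon\,\mathbb E_z\phi_z.$$
By Cauchy–Schwarz and $\int\phi_z\,d\Lambda_0\le1$,
$$\sum_v\sqrt{\theta_v(1-\theta_v)}\,(\Delta_{iv}-\delta_i)_+\le\tfrac12\sqrt{Ke^\epsilon}.$$
Average over $\varphi$ and $\theta$. The arcsine density cancels the square root, so
$$\frac1K\sum_v\mathbb E\int_0^1\Delta_{iv}(\theta)\,d\theta_v\le\delta_i+\frac\pi{2\gamma}\sqrt{e^\epsilon/K}.\tag{9}$$

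The law of $\Pi$ is polynomial in $\theta_v$. Its derivative is the sum over $i$ of the differences of laws that define $\Delta_{iv}$. Resetting $\theta_v$ to zero thus changes the joint law of $(\Pi,\varphi(v))$ by at most $\eta_v=\sum_i\mathbb E\int_0^1\Delta_{iv}\,d\theta_v$.

After the reset, no row contains $\varphi(v)$, so it is uniform and independent of $\Pi$. The triangle inequality gives $d(\varphi(v)\mid\Pi)\le2\eta_v$. Summing (9) over $i$ finishes the proof. ∎

#### 6) Proof of Lemma 4

*Construction.* Set
$$m=2t+1,\quad\kappa=\frac1{8m},\quad\gamma=\frac1{16m},\quad K=\lceil(1024m^2n)^2e^\epsilon\rceil,\quad\sigma=\frac r{\sqrt{m+1}}.$$
Random sign vectors and Hoeffding's inequality give unit vectors $e_1,\dots,e_K\in\mathbb R^b$ with $|\langle e_v,e_{v'}\rangle|\le\kappa$ for $v\ne v'$ and $b\le C\kappa^{-2}\log K$. Write $w=(w_0,\dots,w_m)\in(\mathbb R^b)^{m+1}$. This has the claimed dimension.

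Draw a uniform $v_0\in[K]$ and independent masked tables $\varphi_1,\dots,\varphi_m$. Define the path $v_j=\varphi_j(v_{j-1})$. Call the clients in $A$ *Alice* and the others *Bob*. Each of Alice's records uses $v_0$ and a fresh row of every even table. Each of Bob's records uses a fresh row of every odd table. Define
$$\ell_0=(\sigma-\langle e_{v_0},w_0\rangle)_+,\qquad\ell_{m+1}=(\|w_m\|-\sigma)_+,$$
$$\ell_j=\max_{v\text{ revealed}}\big(\langle e_v,w_{j-1}\rangle-\langle e_{\varphi_j(v)},w_j\rangle-2\kappa\sigma\big)_+\qquad(1\le j\le m),$$
where an empty maximum is zero. Alice's loss is $(m+1)^{-1/2}\sum_{j\text{ even}}\ell_j$, and Bob's is the corresponding sum over odd $j$.

Terms of one parity use disjoint blocks of $w$, and their subgradients have norm at most one in each block. So the losses are convex and $1$-Lipschitz. By near-orthogonality, they all vanish at $(\sigma e_{v_j})_{j=0}^m$, which has norm $r$.

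*The end of the path stays hidden.* A party's input consists of its tables, biases, rows, and coins, and Alice's also includes $v_0$. The two inputs are independent.

Within each round, list Bob's replies first. Split the replies into alternating, possibly empty *turns*, starting with Bob, where each turn of Alice is one round of her replies. The speaker of turn $j$ owns $\varphi_j$. On the event $E$, the protocol ends within $m$ turns.

Let $W_j$ consist of the seed, the first $j$ turns, and $v_0,\dots,v_{j-1}$. Put $d_j=d(v_j\mid W_j)$, so that $d_0=0$. For $j\ge1$, let $W$ consist of $W_{j-1}$ and turn $j$. By (F1), the two inputs are independent given $W_{j-1}$, and also given $W$.

Given $W_{j-1}$, the node $v_{j-1}$ depends only on the input of the party that is silent in turn $j$. Consequently, its law given $W$ equals its law given $W_{j-1}$, and it is independent of $\varphi_j$ given $W$.

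Let $\psi(W,v)\in[0,1]$ be the total variation distance from uniform of the law of $\varphi_j(v)$ given $W$. Since $W_j=(W,v_{j-1})$,
$$d_j=\mathbb E\psi(W,v_{j-1})\le d_{j-1}+\frac1K\sum_vd(\varphi_j(v)\mid W).$$
The variable $W$ is determined by the full transcript, $v_0$, and the tables other than $\varphi_j$. Condition on $v_0$ and on those tables and their rows, all of which are independent of table $j$ and its rows. By (F2), Lemma 3 applies to the transcript, and it bounds the last average. Summing over $j$ gives
$$d_m\le2m\bar\delta+64m^2n\sqrt{e^\epsilon/K}\le\tfrac18.$$

*A hidden endpoint forces loss.* If $J$ of the vectors $e_v$ have inner product above $1/2$ with one unit vector, then $J^2/4\le J+\kappa J^2$, so $J\le8$. On $E$, the output is a function of $W_m$. Hence
$$\Pr\big(E\text{ and }\langle e_{v_m},\hat w_m\rangle>\|\hat w_m\|/2\big)\le d_m+8/K\le3/16.$$

The biases are independent of the path. So, except with probability $m\gamma=1/16$, every entry on the path has bias one and appears in every possible row.

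Suppose $E$ holds and neither exceptional event occurs. Put $\alpha_j=\langle e_{v_j},\hat w_j\rangle$. For every choice of rows,
$$\sum_{j=0}^{m+1}\ell_j\ge(\sigma-\alpha_0)+\sum_{j=1}^m(\alpha_{j-1}-\alpha_j-2\kappa\sigma)+\frac{\|\hat w_m\|-\sigma}2\ge\frac\sigma4.$$
Thus $f(\hat w)+f'(\hat w)\ge r/(4(m+1))\ge r/(16t)$. ∎

#### 7) Proof of Lemma 5

For each $k\in J$, place an independent instance of Lemma 4 with parameters $(\{k\},r_k,t_k)$ on its own coordinates. A record of client $l$ contains an independent draw $f^{(k)}$ from its distribution in each of these instances. Its loss is
$$\tfrac12\Big(\mathbf 1\{l\in J\}f^{(l)}+\sum_{k\in J\setminus\{l\}}u_kf^{(k)}\Big).$$
The Lipschitz constant is at most $\frac12(1+\sum_ku_k^2)^{1/2}\le1$. Since $\sum_Jr_k^2\le1$, we have $\min_{\mathcal W}F=0$.

Let $F_A^{(k)},F_B^{(k)}$ be the two population losses of instance $k$. By Assumption 2,
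$$F=\tfrac12\sum_{k\in J}u_k\big(F_A^{(k)}+(1-u_k)F_B^{(k)}\big)\ge\tfrac14\sum_{k\in J}u_k\big(F_A^{(k)}+F_B^{(k)}\big).$$
Conditioning on the other instances and their draws leaves a private protocol for instance $k$. Apply Lemma 4 to each $k$ and sum. ∎

### C. Proof of Theorem 3

Write $V/q=(V_k/q_k)_k$. Every feasible $q$ in Problem 1 satisfies $\Phi(V/q)\ge Z$, and $\Phi(V/q^*)\le\sqrt2Z$. In particular, $\mathcal E^*\ge(2n)^{-1/2}$. The hypotheses of Lemmas 4 and 5 are therefore checked as in Appendix B.2.

*Upper bound.* The counts (4) sum to at most $M$ and satisfy
$$s_k(T_k)\le\frac{3V_k}{q_k^*}+\frac1{R^2}+\frac{9\cdot\mathbf 1\{k\le M\}}{(T_k')^2}+\frac{3\cdot\mathbf 1\{k>M\}}{T_k'}.$$
Apply (3), taking $a=u$ for the last three terms. This gives $\Phi(s(T))\le\sqrt6Z+1/R+3X+\sqrt3Y$. Theorem 1 completes the upper bound.

*Lower bound.* Under any prior, the vector $q_k=\Pr(N_k\ge1)$ is feasible for Problem 1. In each of the following cases we choose one prior that works against all allocations.

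*Case 1: $X\ge\mathcal E^*/100$.* For $k\le M$, put $\omega_k=T_k'/M$. Then $\sum_{k\le M}\omega_k=1$ and $u_k=MX\omega_k^{3/2}$. Let
$$J=\{k\le M:8\omega_k\ge\max\{u_k,1/M\}\},\qquad r_k=\sqrt{\omega_k},\qquad t_k=\lfloor8M\omega_k\rfloor.$$
We have $\sum_J\omega_k\ge3/4$. For $k\in J$, also $1\le t_k\le8\sqrt{8u_k}/X$ and $u_kr_k/t_k\ge X\omega_k/8$. Lemma 5 and Markov's inequality bound the risk below by
$$\frac X{512}\sum_{k\in J}\omega_k\Big(\frac34-\frac{\mathbb EN_k}{8M\omega_k}\Big)\ge\frac X{512}\Big(\frac9{16}-\frac18\Big).$$

*Case 2: $1/R\ge\mathcal E^*/4$.* Case 2 of Appendix B.2 applies unchanged.

*Case 3: $Z\ge\mathcal E^*/4$.* Let $\mathcal K=\{h\in[0,1]^N:\sum_ku_kh_k\ge Z\}$. By (2), every feasible $q$ admits some $h\in\mathcal K$ with $\sum_kq_kh_k^2/V_k\le1$. This sum is convex in $h$ and linear in $q$, and both sets are convex and compact. By the minimax theorem, a single $h\in\mathcal K$ works for all feasible $q$. Lemma 2(a), applied to a small constant multiple of $h$, gives risk at least $cZ$.

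*Case 4: $Y\ge\mathcal E^*/4$ and $X<\mathcal E^*/100$.* Take $h_k=M^{-1/2}\mathbf 1\{k>M\}$. Then $H=Y$, $\sum_kq_kh_k^2\le1$, and $\sum_{k>M}q_ku_k^2\le Mu_M^2\le X^2$. Lemma 2(b) gives risk at least $Y/12-X\ge\mathcal E^*/100$.

The four cases are exhaustive. ∎

### D. Proof of Corollary 1

Take the instance of Lemma 4 with $t=R$, $r=1$, and a set $A$ of weight in $[1/4,3/4]$. Replace each loss by its Moreau envelope
$$f_\beta(w)=\min_x\Big\{f(x)+\frac\beta2\|w-x\|^2\Big\}.$$
This record-by-record map preserves privacy. The envelope is convex, $1$-Lipschitz, $\beta$-smooth, and nonnegative, and it vanishes wherever $f$ does. Since $f(x)\ge(f(w)-\|w-x\|)_+$, we have $f_\beta\ge\frac12\min\{f,\beta f^2\}$.

By Lemma 4, with probability at least $3/4$, all original losses of one of the two parties are at least $1/(32R)$ at $\hat w$. That party has weight at least $1/4$. The risk is therefore at least $c\min\{1/R,\beta/R^2\}$. ∎
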